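# LLM Capability Retention: Optimal Label Complexity and Sharp Reversal Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu proved that, with $n<\infty$ task states and $a<\infty$ actions, a successor system is at least as good as its predecessor on every bounded-loss task at a common budget exactly when it retains the predecessor's convex policy envelope. The witness to nonretention uses $n$ target labels and has no stated margin. We extend the theorem to arbitrary state spaces and make it sharp in both respects. Exactly $\min(n,a)$ labels are needed to decide retention. With $k\ge a$ labels, the optimal guaranteed ratio of risk reversal to lost capability has order $\min\{1,\sqrt{\log(k/(a-1))/a}\}$. We determine this ratio exactly at $k=a$, where zero–one loss is optimal, and to within a factor $1+o(1)$ whenever $k/a\to\infty$. Below the threshold, we determine up to absolute constants how much capability can be lost without any reversal, for every finite workload and, separately, for every number of actions.

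## 1 Retention as a label-complexity problem

An upgrade can extend what an LLM system could eventually do while pricing an old policy out of the available budget. Liu [1, Theorem 4] showed that some task is harmed exactly when the convex envelope of the old affordable policies is not contained in the new one. The proof separates the envelopes and uses the task state itself as the target. It therefore needs a finite state space and one label for each state.

Evaluations usually have many possible prompts and few labels. This raises two questions. How many labels are needed to expose every failure of retention? With a given number of labels, how much of the lost capability must appear as increased risk?

Write $\delta$ for the lost capability, measured in average total variation, and $\Delta_k$ for the largest reversal on a task with $k$ labels. Our answer takes the form

$$
\boxed{\ \kappa_{a,k}\,\delta\ \le\ \Delta_k\ \le\ \delta\ }
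$$

with a best possible constant that does not depend on the state space or the workload.

The paper makes three contributions. First, it proves the retention criterion on arbitrary probability spaces with the least possible number of labels. Second, it evaluates $\kappa_{a,k}$ over the whole range of $a$ and $k$. Third, it measures the capability loss that remains invisible below the label threshold. The first two form Theorem 2, and the third is Theorem 5.

## 2 Envelopes, deficiency, and labeled tasks

Let $(\mathcal X,\Sigma,q)$ be a probability space of task states, and put $n=|\mathcal X|\le\infty$. When $n$ is finite, the workload $q$ gives every state positive mass. The action set $\mathcal A$ has $a$ elements, where $2\le a<\infty$ unless stated otherwise. A policy is a Markov kernel from $\mathcal X$ to $\mathcal A$, identified up to $q$-null sets.

In the terminology of [1], a deployed pair $(\mathcal J,M)$ has a terminal policy class $\mathcal D_{\mathcal J}$ and a nonempty subclass $\mathcal F_s(\mathcal J,M)$ affordable at budget $s$. For a predecessor ($i=1$) and a successor ($i=2$), the *finite envelope* is

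$$
C_i=\operatorname{cl\,co}\mathcal F_s(\mathcal J_i,M_i),
$$

with closure in $L^1(q)$. *Retention* means $C_1\subseteq C_2$.

A *$k$-label task* consists of a law $Q$ on $\mathcal X\times[k]$ and a loss $\ell:\mathcal A\times[k]\to[0,1]$. As in [1], the label may be random given the state. Let $\mathcal R_i^*(Q,\ell)$ be the infimum of expected loss over $\mathcal F_s(\mathcal J_i,M_i)$, or equivalently over $C_i$.

**Definition 1 (Deficiency, reversal margin, and $k$-dominance).** Set

$$
\operatorname{dist}(d,C_2)=\inf_{d'\in C_2}\int \operatorname{TV}\big(d(x),d'(x)\big)\,dq(x),
\qquad
\delta=\sup_{d\in C_1}\operatorname{dist}(d,C_2),
$$

$$
\Delta_k=\sup\{\mathcal R_2^*(Q,\ell)-\mathcal R_1^*(Q,\ell):\ (Q,\ell)\text{ has }k\text{ labels and }Q_X=q\}.
$$

For finite $\mathcal X$, the pair is *$k$-dominant* if $\mathcal R_2^*\le\mathcal R_1^*$ on every $k$-label task under every marginal $Q_X$.

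Thus $\delta=0$ is retention, and $k$-dominance implies $\Delta_k=0$.

Any two nonempty closed convex sets of policies occur as $C_1,C_2$ for an upgrade with $\mathcal D_{\mathcal J_1}\subseteq\mathcal D_{\mathcal J_2}$. To see this, let both systems observe the state, take $\mathcal D_{\mathcal J_1}=C_1$, and let $\mathcal D_{\mathcal J_2}$ contain every policy. Make a policy affordable to system $i$ exactly when it lies in $C_i$. We may therefore specify examples by their envelopes.

## 3 Label limits of retention

### 3.1 Reversal margin with a given number of labels

Let $E=\{z\in\mathbb R^a:\sum_i z_i=0\}$. Define $\kappa_{a,k}$ as the largest $t\ge0$ for which some $v_1,\dots,v_k\in[-1,1]^a$ satisfy

$$
\max_{j\le k}\ v_j\cdot z\ \ge\ t\|z\|_1\qquad\text{for all }z\in E. \tag{1}
$$

The maximum exists by compactness. For $0\le t\le1$ put

$$
I(t)=\tfrac{1+t}{2}\log(1+t)+\tfrac{1-t}{2}\log(1-t),
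$$

and set $I^{-1}(y)=1$ for $y\ge\log2$. Logarithms are natural, and $\asymp$ hides only absolute constants.

**Theorem 2 (Label-optimal capability retention).**

**(i) Threshold.** If $k\ge\min(n,a)$, then
$$C_1\subseteq C_2\iff\Delta_k=0.$$
For every finite $n$ and every $1\le k<\min(n,a)$, some $k$-dominant pair fails retention.

**(ii) Margin.** Every pair satisfies
$$\kappa_{a,k}\,\delta\le\Delta_k\le\delta.$$
On each finite workload with $n\ge2^a-2$, the constant $\kappa_{a,k}$ cannot be increased.

**(iii) Sharp law.** For all $k\ge a\ge2$,
$$
\kappa_{a,k}\ \asymp\ \theta_{a,k}:=I^{-1}\!\Big(\frac1a\log\frac{k}{a-1}\Big)\ \asymp\ \min\Big\{1,\sqrt{\frac1a\log\frac{k}{a-1}}\Big\}.
$$
Moreover, $\kappa_{a,k}/\theta_{a,k}\to1$ as $k/a\to\infty$, uniformly in $a$.

**(iv) Endpoints.** We have $\kappa_{a,a}=1/(a-1)$, and tasks with label set $\mathcal A$ and zero–one loss already achieve this guarantee. The identity $\Delta_k=\delta$ holds for all pairs if $k\ge\min(n,2^a-2)$. On a finite workload, it holds for all pairs only in that case.

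The proof is in Appendix Module I.

> **Classification decides retention.** Zero–one loss under one fixed workload suffices to certify dominance on all bounded-loss tasks under that workload. No other choice of $a$-label tasks guarantees a larger fraction of the lost capability.

**Recovering the finite criterion.** For finite $n$, taking $k=n$ in part (i) gives the equivalence and the prescribed-workload witness of [1, Theorem 4]. Inclusion of terminal envelopes still gives terminal dominance, by linearity of risk. A terminal expansion that fails retention therefore suffers a same-budget reversal on a classification task, on any state space.

**Cost of a large margin.** Just above the threshold, $a-1+m$ labels guarantee a fraction of order $\sqrt m/a$, for $1\le m\le a$. A constant fraction needs exponentially many labels. This remains true when each system has a single policy and the two policies have disjoint supports at every state.

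**Corollary 3 (Exact label exponent).** Let $b=2\lfloor a/2\rfloor$. On the uniform workload with $kb$ states, there are singleton envelopes with

$$
\delta=1,\qquad I(\Delta_k)\le\frac{\log(2k(b+1))}{b}. \tag{2}
$$

For fixed $0<t<1$ and $a\to\infty$, the least $k$ guaranteeing $\Delta_k\ge t\delta$ on all workloads is $\exp((I(t)+o(1))a)$. The same formula holds if only singleton pairs with $\delta=1$ are considered.

**Corollary 4 (Restoration and countable actions).** For scalar budgets, the infimum of successor budgets that restore $C_1$ equals the infimum of budgets at which the successor is no worse on every zero–one classification task under $q$. For countably infinite $\mathcal A$, one has $\sup_k\Delta_k=\delta$, so tasks with finitely many labels still decide retention.

Both corollaries are proved in Appendix Module I.

### 3.2 Hidden nonretention below the threshold

Now let $\mathcal X$ be finite. Write $\tau_k(q)$ for the workload mass outside the $k$ heaviest states. This tail governs recovery from $k$ probes in [1, Theorem 6]. It also governs what is hidden from all $k$-label tasks together, even when the evaluator may reweight the states.

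**Theorem 5 (Hidden deficiency).**

**(i)** Every $k$-dominant pair satisfies
$$\delta\le\min\{\tau_k(q),\,(1-k/a)_+\}.$$

**(ii)** For every $q$ and $1\le k<n$, some $k$-dominant pair with $2^n$ actions satisfies
$$\delta\ge\max\{\tau_k(q)/17,\ 2\tau_{k+1}(q)-1\}.$$

**(iii)** For every $1\le k<a$, some $k$-dominant pair on a workload with at most $2^a$ states satisfies
$$\delta\ge\max\{(1-k/a)/17,\ 1-2(k+1)/a\}.$$

**(iv)** Whenever $\beta:=(k+1)(1/n+1/a)\le1$, some $k$-dominant pair with $n$ equally weighted states and $a$ actions satisfies
$$\delta\ge1-3\beta\log_2(22/\beta).$$

The proof is in Appendix Module I.

**Sharpness at both ends.** For a fixed workload, let $\delta^*$ be the supremum of $\delta$ over $k$-dominant pairs on all finite action sets. Since $1-\tau_{k+1}\le2(1-\tau_k)$, parts (i) and (ii) give both $\delta^*\asymp\tau_k(q)$ and $1-\delta^*\asymp1-\tau_k(q)$. If instead $a>k$ is fixed and the workload varies, then $\delta^*\asymp1-k/a$ and $1-\delta^*\asymp k/a$. Part (iv) shows that $o(\min(n,a))$ labels can miss a deficiency of $1-o(1)$, whatever the relative sizes of $n$ and $a$.

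## 4 Resulting label hierarchy

In the worst case over workloads, the two theorems give the following regimes.

| Number of labels | Optimal guarantee |
|---|---|
| $k<a$ | Deficiency of order $1-k/a$ can cause no reversal |
| $k=a$ | Reversal $\delta/(a-1)$ |
| $k=a-1+m$, $1\le m\le a$ | Reversal of order $\delta\sqrt m/a$ |
| $k/a\to\infty$, $\log k=o(a)$ | Reversal $(1+o(1))\,\delta\sqrt{2\log(k/a)/a}$ |
| $\log k\sim I(t)a$, $0<t<1$ | Reversal $(t+o(1))\,\delta$ |
| $k\ge2^a-2$ | Reversal $\delta$ |

The thresholds for detection and for equality are exact for every $(n,a)$. We do not determine the best margin constant for each fixed $n$ in the range $a\le k<n<2^a-2$.

## 5 Related work

The starting point is Liu's retention theorem [1]. The other closest subjects are comparison of experiments [2–4], approximation by polytopes with few vertices [5–13], discrepancy [14, 15], and rigidity of random signs [16]. Appendix Module II compares the results and attributes the methods used in the proofs.

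## 6 Conclusion

The number of target labels controls both whether nonretention can be detected and how large a reversal it must cause. Detection begins at $\min(n,a)$ labels, and exact measurement begins at $\min(n,2^a-2)$. With far fewer labels than the first threshold, a successor can be no worse on every task while remaining almost maximally far from a predecessor policy.

---

# Module I. Proofs

## A Proof of the retention theorem and its corollaries

Write $\langle h,d\rangle=\int h(x)\cdot d(x)\,dq(x)$, and let $|\cdot|$ be the Euclidean norm. A $k$-label task under $q$ has risk $\langle h,d\rangle$, where

$$
h(x)=\sum_jQ(j\mid x)\,\ell_j,\qquad \ell_j=\ell(\cdot,j)\in[0,1]^a.
$$

Call such an $h$ a *$k$-label cost*.

### A.1 The exact constant and its endpoints

**Lemma 6 (Dual form of deficiency).** For every policy $d$,

$$
\operatorname{dist}(d,C_2)=\max_{w:\mathcal X\to[0,1]^a}\ \inf_{d'\in C_2}\langle w,d'-d\rangle,
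$$

where $w$ ranges over measurable maps.

*Proof.* The Hahn–Banach formula for distance to a convex set in $L^1$ gives $\inf_{d'}\|d'-d\|_{L^1}=\max_{\|u\|_\infty\le1}\inf_{d'}\langle u,d'-d\rangle$. Put $w=(1+u)/2$. The rows of $d'-d$ sum to zero, and total variation is half the $\ell_1$ distance. ∎

Let $\pi$ be the orthogonal projection onto $E$, and let $Z=\pi([0,1]^a)$. The support function of $Z$ on $E$ is $\|z\|_1/2$. Hence $Z=-Z$, and $0$ is interior to $Z$ in $E$. With $\ell_j=(\mathbf 1+v_j)/2$, condition (1) is equivalent to

$$
tZ\subseteq P:=\operatorname{co}\{\pi\ell_1,\dots,\pi\ell_k\}\subseteq Z. \tag{3}
$$

The vertices of $Z$ are the $2^a-2$ distinct points $\pi\mathbf 1_S$ with $\varnothing\ne S\ne\mathcal A$. Indeed, the functional $\mathbf 1_S/|S|-\mathbf 1_{S^c}/|S^c|\in E$ has the unique maximizer $\mathbf 1_S$ on the cube, while the two constant cube vertices project to $0$.

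**Proof of Theorem 2(ii).** Lemma 6 gives $\Delta_k\le\delta$.

For the lower bound, take (3) with $t=\kappa_{a,k}$. Fix $d\in C_1$ and its maximizer $w$ from Lemma 6. Triangulate $P$ using its vertices. The barycentric coordinates of $t\pi w(x)$ then give measurable probabilities $Q(j\mid x)$ whose cost satisfies $\pi h=t\pi w$. For this task,

$$
\mathcal R_2^*-\mathcal R_1^*\ge\inf_{d'\in C_2}\langle h,d'-d\rangle=t\operatorname{dist}(d,C_2).
$$

Take the supremum over $d$.

For optimality, let $\mathcal X$ be finite, and suppose $\Delta_k\ge t\delta$ for all pairs, with $t>0$. Choose $w$ with nonconstant binary rows, of which $\min(n,2^a-2)$ are distinct. Let $\bar d$ be the uniform policy. For small $\eta>0$, take

$$
C_1=\{\bar d\},\qquad C_2=\{d':\langle w,d'-\bar d\rangle\ge\eta\}.
$$

Then $C_2$ is nonempty and $\delta\ge\eta$. The $k$-label costs form a compact set. Some such cost $h_\eta$ therefore satisfies $\langle h_\eta,d'-\bar d\rangle\ge t\eta$ throughout $C_2$. Let $h$ be a limit point as $\eta\to0$.

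If $z\in E^{\mathcal X}$ and $\langle w,z\rangle\ge1$, then $\bar d+\eta z\in C_2$ for all small $\eta$, so $\langle h,z\rangle\ge t$. A linear functional bounded below on a half-space is a nonnegative multiple of the functional defining it. Thus $\pi h=t'\pi w$ with $t'\ge t$. The polytope $P$ formed from the losses of $h$ then satisfies

$$
t'\pi w(x)\in P\subseteq Z\qquad\text{for every }x. \tag{4}
$$

If $n\ge2^a-2$, this gives $t'Z\subseteq P$, so $t\le\kappa_{a,k}$. ∎

**Proof of Theorem 2(iv).** For zero–one loss, $v_j=\mathbf 1-2\cdot\mathbf 1_{\{j\}}$, so $v_j\cdot z=-2z_j$ on $E$. The negative part of $z\in E$ has mass $\|z\|_1/2$ on at most $a-1$ coordinates. Hence (1) holds with $t=1/(a-1)$.

Conversely, suppose (3) holds with $k=a$ and $t>0$. Then $P$ is a simplex. Let $\gamma_j$ be the barycentric coordinates of $0$. The point $-t\pi\ell_j$ lies in $tZ\subseteq P$, and its $j$th barycentric coordinate is $(1+t)\gamma_j-t\ge0$. Summing over $j$ gives $t\le1/(a-1)$.

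If $k\ge2^a-2$, take $P=Z$ to obtain $\Delta_k=\delta$. If $k\ge n$, every $w$ in Lemma 6 is a $k$-label cost, with label $Y=X$.

Finally, suppose $\Delta_k=\delta$ for all pairs on a finite workload. Then (4) holds with $t'\ge1$. Each $\pi w(x)$ is a vertex of $Z$, so $t'=1$ and each $\pi w(x)$ is one of the $\pi\ell_j$. Hence $k\ge\min(n,2^a-2)$. ∎

### A.2 The detection threshold

**Proof of Theorem 2(i).** Sufficiency follows from parts (ii) and (iv), since $\Delta_k$ is nondecreasing in $k$.

For necessity, let $N=k+1\le\min(n,a)$, and number the states and actions. Let $d$ be uniform on the first $N$ actions at every state. Set

$$
C_1=\{d\},\qquad C_2=\Big\{d':\sum_{x\le N}d'(x\mid x)\ge1+\frac1{Nk}\Big\}.
$$

Then $d\notin C_2$. Given losses $\ell_1,\dots,\ell_k$, the $k$ equations $\mathbf 1\cdot z=0$ and $(\ell_j-\ell_1)\cdot z=0$, $j\ge2$, have a nonzero solution supported on the first $N$ actions. Choose its sign so that all $\ell_j\cdot z\le0$. Scale it so that its positive and negative parts each have mass $1/N$.

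Some coordinate satisfies $z_x\ge1/(Nk)$. Adding $z$ to row $x$ of $d$ gives a policy in $C_2$. Its conditional loss is no larger at any state and any label, so the pair is $k$-dominant. ∎

**Proof of Corollary 4.** For restoration, apply the zero–one statement of Theorem 2(iv) at each successor budget.

Lemma 6 holds with the same proof for countable $\mathcal A$, and gives $\Delta_k\le\delta$. Fix $d\in C_1$, its maximizer $w$, and a finite $J\subseteq\mathcal A$. Let $w^J$ equal $w$ on $J$ and $1$ elsewhere. Since $0\le w^J-w\le\mathbf 1_{J^c}$,

$$
\inf_{d'\in C_2}\langle w^J,d'-d\rangle\ge\operatorname{dist}(d,C_2)-\int d(J^c\mid x)\,dq(x). \tag{5}
$$

The rows of $w^J$ lie in a cube with $2^{|J|}$ vertices, so $w^J$ is a $2^{|J|}$-label cost. Let $J$ increase to $\mathcal A$. ∎

### A.3 Loss families with a large margin

From now on put $D=a-1$ and $L=\log(k/D)$. The series $I(t)=\sum_{j\ge1}t^{2j}/(2j(2j-1))$ gives $t^2/2\le I(t)\le t^2\log2$. Therefore $\theta_{a,k}\asymp\min\{1,\sqrt{L/a}\}$.

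**Lemma 7 (Few extra labels).** For $1\le m\le D$, we have $\kappa_{a,D+m}\ge\sqrt m/(7D)$.

*Proof.* The $D$ nonconstant discrete cosine vectors $\phi_1,\dots,\phi_D$ form an orthogonal basis of $E$, with entries in $[-1,1]$ and $|\phi_j|^2=a/2$. Partition $[D]$ into $m$ nonempty blocks of size at most $2D/m$. Use all the $\phi_j$ and, for each block $B$, the vector $-|B|^{-1}\sum_{j\in B}\phi_j$.

Fix $z\in E$, and let $\mu$ be its largest inner product with these $D+m$ vectors. Their convex hull contains $0$, so $\mu\ge0$. The numbers $y_j=\phi_j\cdot z$ satisfy $y_j\le\mu$ and $\sum_By_j\ge-|B|\mu$. Their negative parts on $B$ therefore sum to at most $2|B|\mu$, which gives $\sum_By_j^2\le5|B|^2\mu^2$. By Parseval's identity,

$$
\|z\|_1^2\le a|z|^2=2\sum_jy_j^2\le\frac{40D^2}{m}\,\mu^2. \qquad∎
$$

We use the following case of the $\varepsilon$-net theorem [19]. There is an absolute constant $c_1$ such that, for any probability measure on a finite set $U\subset\mathbb R^a$ and any $0<p\le1/4$, some subset of $U$ with at most $c_1(a/p)\log(1/p)$ points meets every half-space of measure at least $p$.

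**Lemma 8 (Many labels).** For each $0<\varepsilon<1$ there is $L_0(\varepsilon)$ such that $L\ge L_0(\varepsilon)$ implies $\kappa_{a,k}\ge(1-\varepsilon)\theta_{a,k}$.

*Proof.* We first show that, for uniform $\sigma\in\{\pm1\}^a$, $z\ne0$, and $0<t<1$,

$$
\Pr(\sigma\cdot z\ge t\|z\|_1)\ \ge\ p:=\frac{1-t^2}{32}\exp\big(-aI(t)-6\sqrt a\operatorname{artanh}t\big). \tag{6}
$$

By symmetry assume $z\ge0$. Tilt the signs to be independent with mean $t$, and put $W=\sum_iz_i(\sigma_i-t)$ and $K=4/(1-t^2)$. Each summand has fourth moment at most $K$ times its squared variance. Since $K\ge3$, it follows that $\mathbb EW^4\le K(\mathbb EW^2)^2$. Hölder's inequality and the Cauchy–Schwarz inequality give

$$
\mathbb EW^2/K\le(\mathbb E|W|)^2=4(\mathbb EW_+)^2\le4\,\mathbb EW^2\Pr(W>0).
$$

So $W>0$ has tilted probability at least $(1-t^2)/16$.

The log-likelihood ratio $\sum_i\log(1+t\sigma_i)$ has tilted mean $aI(t)$ and variance $a(1-t^2)\operatorname{artanh}^2t$. By Chebyshev's inequality, it exceeds $aI(t)+6\sqrt a\operatorname{artanh}t$ with probability at most $(1-t^2)/36$. Removing this event and undoing the tilt proves (6).

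By the $\varepsilon$-net theorem, at most $c_1(a/p)\log(1/p)$ sign vectors suffice for (1). Take $t=(1-\varepsilon)\theta_{a,k}$. Convexity gives $aI(t)\le(1-\varepsilon)L$. Also $\sqrt a\,t\le\sqrt{2L}$, $1-t^2\ge\varepsilon$, and $\operatorname{artanh}t\le t/\varepsilon$. Hence

$$
\log(1/p)\le(1-\varepsilon)L+6\sqrt{2L}/\varepsilon+\log(32/\varepsilon).
$$

For $L\ge L_0(\varepsilon)$, the number of vectors is at most $a\exp(L)/2\le k$. ∎

### A.4 Directions that every loss family misses

The next lemma uses three classical results. Here $G$ is a standard Gaussian vector.

- **Lewis [20].** Every $r$-dimensional subspace of $\mathbb R^a$ is the range of an $a\times r$ matrix whose nonzero rows $u_i$ satisfy $\sum_i u_iu_i^{\mathsf T}/|u_i|=\mathrm{Id}_r$.
- **Šidák [21].** Centered jointly Gaussian variables satisfy $\Pr(|\xi_j|\le\lambda\text{ for all }j)\ge\prod_j\Pr(|\xi_j|\le\lambda)$.
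- **Gaussian concentration.** A $\Lambda$-Lipschitz function satisfies $\Pr(f(G)\le\mathbb Ef(G)-u)\le\exp(-u^2/(2\Lambda^2))$.

**Lemma 9 (A missed direction in any subspace).** Let $F\subseteq\mathbb R^a$ have dimension $r\ge1$, and let $v_1,\dots,v_K\in[-1,1]^a$ with $K\ge r$. Some nonzero $z\in F$ satisfies

$$
\max_j|v_j\cdot z|\le3\sqrt{\frac{2\log(21K/r)}{r}}\ \|z\|_1.
$$

*Proof.* Let $U$ be the Lewis matrix of $F$. Taking traces gives $\sum_i|u_i|=r$. Thus $\mathbb E\|UG\|_1=r\,\mathbb E|G_1|>0.79r$, and Cauchy–Schwarz gives $\|Uy\|_1\le\sqrt r\,|y|$. By concentration,

$$
\Pr(\|UG\|_1\le r/3)\le\exp(-r/10).
$$

Each $v_j\cdot UG$ has variance at most $r$. With $\lambda=\sqrt{2r\log(21K/r)}$, Šidák's inequality gives

$$
\Pr\big(\max_j|v_j\cdot UG|\le\lambda\big)\ge\Big(1-\frac r{21K}\Big)^K\ge\exp(-2r/21)>\exp(-r/10).
$$

Some $z=UG$ therefore has $\|z\|_1>r/3$ and $\max_j|v_j\cdot z|\le\lambda$. ∎

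Near the threshold, the one-sided nature of (1) gives a much stronger bound. We first create a large slack in $2m$ of the inequalities, and then apply Lemma 9 inside that slack.

**Lemma 10 (Near-threshold obstruction).** If $k=D+m$ and $1\le m\le k/4$, then $\kappa_{a,k}\le36\sqrt m/k$.

*Proof.* Suppose (1) holds with $t>0$. The map $T:E\to\mathbb R^k$, $Tz=(v_j\cdot z)_j$, is injective, so its range has codimension $m$. Put $\rho=4m/k\le1$, and consider

$$
\Omega=\Big\{\omega\in[0,1]^k:\ \rho\mathbf 1-\omega\in T(E),\ \ \sum_j\omega_j=4m\Big\}.
$$

This polytope contains $\rho\mathbf 1$ and is cut from the cube by $m+1$ equations. A vertex $\omega$ has at most $m+1$ fractional coordinates. At least $3m-1\ge2m$ of its coordinates therefore equal $1$. Let $J$ consist of $2m$ of them, and choose $z_0\in E$ with $Tz_0=\rho\mathbf 1-\omega$.

The space $\{z\in E:(Tz)_j=0\text{ for }j\notin J\}$ has dimension at least $D-(k-2m)=m$. Apply Lemma 9 to an $m$-dimensional subspace of it and the $2m$ vectors indexed by $J$. Since $3\sqrt{2\log42}<9$, rescaling gives $z$ with $Tz$ supported on $J$ and

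$$
\|Tz\|_\infty=1,\qquad \|z\|_1\ge\sqrt m/9.
$$

Every coordinate of $T(z_0\pm z)$ is at most $\rho$. By (1), $t\|z_0\pm z\|_1\le\rho$ for both signs. The triangle inequality gives $t\|z\|_1\le\rho$, so $t\le36\sqrt m/k$. ∎

**Lemma 11 (Leading constant).** If $0<\varepsilon<1/2$ and $k\ge a\ge\varepsilon^{-2}$, then

$$
\kappa_{a,k}\le\frac{\lambda}{(1-2\varepsilon)a},
\qquad
\lambda=\sqrt{\frac{2a\log(k/(\varepsilon^3a))}{1-\varepsilon}}.
$$

*Proof.* Fix $v_1,\dots,v_k\in[-1,1]^a$, and let

$$
K=\{z\in E\cap[-1,1]^a:\ v_j\cdot z\le\lambda\text{ for all }j\}.
$$

It suffices to find $z\in K$ with $\|z\|_1\ge(1-2\varepsilon)a$. Suppose there is none.

For $z\in K$, let $A(z)$ count the coordinates with $|z_i|<1$, and let $N(z)$ count the indices with $v_j\cdot z=\lambda$. By assumption, $A(z)>2\varepsilon a$ and $|z|^2<(1-2\varepsilon)a$. The smallest face containing $z$ has dimension $r(z)\ge A(z)-N(z)-1$. Whenever $N(z)<\varepsilon^2a$, this gives $r(z)\ge(1-\varepsilon)A(z)>0$.

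Start at $0$ and run Brownian motion in the current face, with covariance $\Pi/r$ per unit time, where $\Pi$ projects onto the direction space of that face. On reaching its relative boundary, continue in the smaller face. There are at most $a$ such changes. Stop at

$$
\zeta=\min\big(a,\ \inf\{u:N(z_u)\ge\varepsilon^2a\}\big).
$$

The stopped process is a bounded continuous martingale. Its covariance has trace one, so $\mathbb E|z_\zeta|^2=\mathbb E\zeta$.

The quadratic variation of $v_j\cdot z_u$ grows at rate $|\Pi v_j|^2/r\le A/r\le1/(1-\varepsilon)$. By the exponential martingale inequality, $v_j\cdot z_u$ reaches $\lambda$ with probability at most

$$
\exp\big(-(1-\varepsilon)\lambda^2/(2a)\big)=\varepsilon^3a/k.
$$

Thus $\mathbb EN(z_\zeta)\le\varepsilon^3a$, and Markov's inequality gives $\Pr(\zeta<a)\le\varepsilon$. Consequently $\mathbb E|z_\zeta|^2\ge(1-\varepsilon)a$, a contradiction. ∎

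**Proof of (2).** Use only $b$ of the actions, and let $n=kb$. At each state choose $\sigma_x\in\{\pm1\}^b$ with zero sum. The policies $d(x)=(\mathbf 1-\sigma_x)/b$ and $d'(x)=(\mathbf 1+\sigma_x)/b$ have disjoint supports. Hence $C_1=\{d\}$ and $C_2=\{d'\}$ have $\delta=1$.

The risk difference is affine in the label probabilities and in the loss separately. Maximizing at extreme points gives

$$
\Delta_k=\max_{j:[n]\to[k]}\ \max_{v_1,\dots,v_k\in\{\pm1\}^b}\ \frac1{nb}\sum_xv_{j(x)}\cdot\sigma_x.
$$

Let $t$ be the smallest value of $\Delta_k$ over all choices of the $\sigma_x$. Independent uniform signs have zero sum in every row with probability at least $(b+1)^{-n}$. On that event the displayed maximum is at least $t$. Chernoff's bound and a union bound give

$$
(b+1)^{-n}\le k^n2^{kb}\exp(-nbI(t)).
$$

Since $n=kb$, this is (2). ∎

### A.5 The sharp law

**Proof of Theorem 2(iii).** Write $m=k-D$, so that $m/k\le L\le m/D$.

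*Lower order.* If $k\le2D$, Lemma 7 gives $\kappa_{a,k}\ge\frac17\sqrt{L/a}$. If $L\ge L_0(1/2)$, Lemma 8 gives $\kappa_{a,k}\ge\theta_{a,k}/2$. In the remaining range, $L$ is bounded by an absolute constant and $\kappa_{a,k}\ge\kappa_{a,2D}\ge1/(7\sqrt D)$.

*Upper order.* Always $\kappa_{a,k}\le1$. If $m\le k/4$, Lemma 10 gives $\kappa_{a,k}\le36\sqrt{L/a}$. Otherwise $L>\log(4/3)$, and Lemma 9 with $F=E$ gives

$$
\kappa_{a,k}\le3\sqrt{2(L+\log21)/D}=O(\sqrt{L/a}).
$$

*Leading constant.* Consider any sequence with $k/a\to\infty$, so that $L\to\infty$. Lemma 8 gives $\liminf\kappa_{a,k}/\theta_{a,k}\ge1$. For the opposite bound, it suffices to treat subsequences along which $L/a\to y\in[0,\infty]$.

- If $y\ge\log2$, then $\theta_{a,k}\to1$ and $\kappa_{a,k}\le1$.
- If $0<y<\log2$, then $a\to\infty$ and $(\log k)/a\to y$. Part (ii) and (2) give $\limsup I(\kappa_{a,k})\le y$.
- If $y=0$, then $a\to\infty$ and $\theta_{a,k}\sim\sqrt{2L/a}$. Apply Lemma 11 and then let $\varepsilon\to0$.

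In each case $\limsup\kappa_{a,k}/\theta_{a,k}\le1$. ∎

**Proof of Corollary 3.** Inequality (2) was proved above. It shows that $\Delta_k\ge t$ for all singleton pairs with $\delta=1$ requires $\log k\ge aI(t)-O(\log a)$. Conversely, for each fixed $\eta>0$, Theorem 2(iii) shows that $\lceil\exp((I(t)+\eta)a)\rceil$ labels suffice for all pairs once $a$ is large. ∎

## B Proof of the hidden-deficiency theorem

### B.1 Two estimates for subspaces

**Lemma 12 (Signs and cube sections).** If $W\subseteq\mathbb R^N$ has dimension $m$ and $\sigma$ is uniform on $\{\pm1\}^N$, then

$$
\mathbb E\max_{z\in W\cap[-1,1]^N}\sigma\cdot z\ \ge\ \frac m{3\sqrt2}.
$$

*Proof.* Take $\xi$ uniform on $[-1,1]^N$ and $\sigma=\operatorname{sign}\xi$. Let $z(\xi)$ be the point of $W\cap[-1,1]^N$ nearest to $\xi/\sqrt2$. This map is Lipschitz and piecewise affine. Almost everywhere its Jacobian is $\Pi_\xi/\sqrt2$, where $\Pi_\xi$ is the orthogonal projection onto

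$$
\{y\in W:\ y_i=0\text{ whenever }|z_i(\xi)|=1\}.
$$

Let $\Pi$ project onto $W$. Then $\Pi-\Pi_\xi$ is positive semidefinite, and

$$
\operatorname{tr}(\Pi-\Pi_\xi)\le\#\{i:|z_i|=1\}\le|z|^2\le|\Pi\xi|^2/2.
$$

The last expression has mean $m/6$. Integration by parts in each coordinate now gives

$$
\mathbb E\,\sigma\cdot z
=\frac1{\sqrt2}\sum_i\mathbb E\big[(1-|\xi_i|)(\Pi_\xi)_{ii}\big]
\ge\frac1{\sqrt2}\Big(\frac m2-\frac m6\Big). \qquad∎
$$

**Lemma 13 (Minorants of a random indicator).** Let $V\subseteq\mathbb R^N$ have dimension $r$, and let $c_1,\dots,c_N>0$. For each $S\subseteq[N]$, let $y^S\in V$ satisfy $y^S\le\mathbf 1_S$ coordinatewise. For a uniformly random subset $S$,

$$
\mathbb E\sum_{i\in S}c_iy_i^S\ \le\ \max_{|B|\le r}\sum_{i\in B}c_i.
$$

*Proof.* Fix $\eta>0$. Let $f^S$ be the unique maximizer of

$$
\sum_{i\in S}c_i\min(f_i,1)-\eta|f|^2
\quad\text{over }f\in V\text{ with }f_i\le0\text{ for }i\notin S.
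$$

Comparison with $f=0$ gives $\eta|f^S|^2\le\sum_ic_i$. Let $f^{S,i}$ be the maximizer after deleting the $i$th summand if $i\in S$, or the $i$th constraint if $i\notin S$. It depends only on $S\setminus\{i\}$.

The constraints are linear, so optimality of $f^S$ is equivalent to the existence of $\lambda\in\mathbb R_+^N$ such that

$$
\sum_{i\in S}c_iy_i-\sum_i\lambda_iy_i=2\eta\,f^S\cdot y\qquad\text{for all }y\in V, \tag{7}
$$

with the following side conditions:

- For $i\in S$, we have $\lambda_i\le c_i$, with $\lambda_i=0$ if $f_i^S<1$ and $\lambda_i=c_i$ if $f_i^S>1$.
- For $i\notin S$, we have $\lambda_i=0$ if $f_i^S<0$.

These multipliers form a nonempty polyhedron containing no line, defined by $r$ equations and coordinate bounds. Choose a vertex $\lambda^S$. Then

$$
B(S)=\{i\in S:0<\lambda_i^S<c_i\}\cup\{i\notin S:\lambda_i^S>0\}
$$

has at most $r$ elements.

If $i\in S$ and $\lambda_i^S=c_i$, index $i$ drops out of the left side of (7). Hence $f^{S,i}=f^S$ and $f_i^{S,i}\ge1$. Similarly, if $i\notin S$ and $\lambda_i^S=0$, then $f^{S,i}=f^S$ and $f_i^{S,i}\le0$. Membership of $i$ in $S$ is a fair coin independent of $f^{S,i}$. Therefore

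$$
\begin{aligned}
\Pr(i\in S,\ \lambda_i^S=c_i)
&\le\Pr(i\in S,\ f_i^{S,i}\ge1)\\
&=\Pr(i\notin S,\ f_i^{S,i}\ge1)
\le\Pr(i\in B(S)\setminus S).
\end{aligned}
$$

Adding the contribution of $B(S)\cap S$ gives

$$
\mathbb E\sum_{i\in S}\lambda_i^S\le\mathbb E\sum_{i\in B(S)}c_i.
$$

Finally, (7) with $y=y^S$ gives

$$
\sum_{i\in S}c_iy_i^S\le\sum_{i\in S}\lambda_i^S+2|y^S|\sqrt{\eta\textstyle\sum_ic_i}.
$$

Average over $S$ and let $\eta\to0$. ∎

### B.2 Conic costs and the upper bound

Call $g:\mathcal X\to\mathbb R^a$ *$k$-conic* if $g(x)=\sum_{j\le k}c_j(x)v_j$ for some $v_j\in\mathbb R^a$ and $c_j(x)\ge0$. A pair is $k$-dominant exactly when

$$
\inf_{C_2}\langle g,\cdot\rangle\le\inf_{C_1}\langle g,\cdot\rangle
\qquad\text{for every $k$-conic }g. \tag{8}
$$

Indeed, a task with marginal $q'$ and conditional cost $h$ corresponds to $g=(q'/q)h$. Conversely, given a nonzero conic $g$, take $Q(x,j)$ proportional to $q(x)c_j(x)$ and $\ell_j=\frac12\mathbf 1+\eta v_j$ for small $\eta>0$. The resulting risk is an increasing affine function of $\langle g,\cdot\rangle$.

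**Proof of Theorem 5(i).** Fix $d\in C_1$ and its maximizer $w$ from Lemma 6. By (8), $\inf_{d'\in C_2}\langle g,d'-d\rangle\le0$ for every $k$-conic $g$.

First let $g$ equal $w$ on the $k$ heaviest states and $0$ elsewhere. The deleted rows change $\langle w,d'-d\rangle$ by at most $\tau_k(q)$. Thus $\operatorname{dist}(d,C_2)\le\tau_k(q)$.

Next let $J$ contain the $\min(k,a)$ most probable actions under $q$ and $d$. The rows of $w^J-\mathbf 1$ are nonpositive and supported on $J$, so this matrix is $k$-conic. Inequality (5) gives $\operatorname{dist}(d,C_2)\le(1-k/a)_+$. ∎

### B.3 Dominant successors that lose capability

For a policy $d$ and a map $w:\mathcal X\to[0,1]^a$, put

$$
\Gamma(g)=\max_{d'}\langle w-g,d'-d\rangle,
$$

where the maximum is over all policies.

**Lemma 14 (Construction principle).** If $\Gamma(g)\ge\gamma$ for every $k$-conic $g$, then

$$
C_1=\{d\},\qquad C_2=\{d':\langle w,d'-d\rangle\ge\gamma\}
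$$

is a $k$-dominant pair with $\delta\ge\gamma$.

*Proof.* For conic $g$, linear programming duality gives

$$
\max\{\langle w,d'-d\rangle:\ \langle g,d'-d\rangle\le0\}
=\min_{\lambda\ge0}\Gamma(\lambda g)\ge\gamma.
$$

The primal program is feasible at $d'=d$ and bounded. Its maximizer lies in $C_2$, so $C_2$ is nonempty and (8) holds. Lemma 6 gives $\delta\ge\gamma$. ∎

One special case will be used three times. Let $B$ be a binary $n\times a$ matrix, let $w=1-B$, and let $d$ be supported on the ones of $B$. For conic $g$, define

$$
f(x,\alpha)=1-g(x,\alpha)-\max_{\alpha'}(w-g)(x,\alpha').
$$

Then

$$
f\le B,\qquad \operatorname{rank}f\le k+1,\qquad \Gamma(g)=1-\langle f,d\rangle. \tag{9}
$$

**Proof of Theorem 5(ii).** We give one construction for each term of the maximum.

For the first, index the actions by $\sigma\in\{\pm1\}^n$. Let $d$ be uniform, and put $w(x,\sigma)=(1+\sigma_x)/2$. Given conic $g$, subtract its row means to obtain a matrix $\tilde g$ of rank at most $k$. The maximum of a mean-zero function is at least half its mean absolute value. Hence

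$$
\Gamma(g)\ge\frac14\,\mathbb E_\sigma\sum_xq_x\,|\sigma_x-2\tilde g(x,\sigma)|.
$$

Order the states so that $q_1\ge\dots\ge q_n$, and put $q_{n+1}=0$. The vectors supported on $[j]$ and orthogonal to the columns of $\tilde g$ form a space of dimension at least $(j-k)_+$. Pairing with these vectors and applying Lemma 12 gives

$$
\mathbb E_\sigma\sum_{x\le j}|\sigma_x-2\tilde g(x,\sigma)|\ge\frac{(j-k)_+}{3\sqrt2}.
$$

Multiply by $q_j-q_{j+1}$ and sum over $j$. This yields $\Gamma(g)\ge\tau_k(q)/(12\sqrt2)\ge\tau_k(q)/17$.

For the second, index the actions by $S\subseteq[n]$. Put $B(x,S)=\mathbf 1_S(x)$, and let $d(x)$ be uniform on the sets containing $x$. Apply Lemma 13 to the columns of $f$ in (9), with weights $q_x$:

$$
\langle f,d\rangle=2\,\mathbb E_S\sum_{x\in S}q_xf(x,S)\le2(1-\tau_{k+1}(q)).
$$

Lemma 14 completes both constructions. ∎

**Proof of Theorem 5(iii).** For the first term, take the uniform workload on $\sigma\in\{\pm1\}^a$. Let $d$ be uniform, and put $w(\sigma)=(\mathbf 1+\sigma)/2$. If $g$ has generators $v_1,\dots,v_k$, then

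$$
W=\{z\in E:\ v_1\cdot z=\dots=v_k\cdot z\}
$$

has dimension at least $a-k$. Choose maximizers $z(\sigma)$ in Lemma 12 with $z(-\sigma)=-z(\sigma)$. Set $d'(\sigma)=(\mathbf 1+z(\sigma))/a$ when $v_1\cdot z(\sigma)\le0$, and $d'(\sigma)=d(\sigma)$ otherwise.

Then $\langle g,d'-d\rangle\le0$. The first case applies to at least one state of each pair $\pm\sigma$, and both states have the same nonnegative value of $\sigma\cdot z(\sigma)$. Therefore

$$
\Gamma(g)\ge\langle w,d'-d\rangle\ge\frac1{4a}\,\mathbb E\,\sigma\cdot z(\sigma)\ge\frac{1-k/a}{17}.
$$

For the second term, let the states be the nonempty sets $S\subseteq[a]$, with $q(S)=2^{1-a}|S|/a$. Put $B(S,\cdot)=\mathbf 1_S$ and $d(S)=\mathbf 1_S/|S|$. Apply Lemma 13 to the rows of $f$, with unit weights and the zero vector assigned to the empty set:

$$
\langle f,d\rangle=\frac2a\,\mathbb E_S\sum_{\alpha\in S}f(S,\alpha)\le\frac{2(k+1)}a.
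$$

Again Lemma 14 applies. ∎

**Proof of Theorem 5(iv).** We use Warren's theorem [22] in degree two: $M\ge\nu$ real polynomials of degree at most two in $\nu$ variables have at most $(22M/\nu)^\nu$ sign patterns in $\{\pm1\}^M$.

For $f$ in (9) and small $\eta>0$, subtracting $\eta$ from every entry leaves no zero entry and preserves the set of positive entries. The resulting matrix still has rank at most $k+1$, since it differs from $-g$ by a constant in each row. Such matrices are quadratic functions of $\nu=(k+1)(n+a)=\beta na$ variables. Hence the sets $\{f>0\}$ belong to a family, independent of $B$, with at most $2^u$ members, where

$$
u=\beta na\log_2(22/\beta).
$$

Choose the rows of $B$ independently and uniformly among those with $\lfloor a/2\rfloor$ ones. A fixed set of $p$ entries consists entirely of ones with probability at most $2^{-p}$. By a union bound, there is a $B$ whose support contains no member of the family with more than $u$ entries.

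For this $B$, take $d=B/\lfloor a/2\rfloor$. Since $f\le B$,

$$
\langle f,d\rangle\le\frac{u}{n\lfloor a/2\rfloor}\le3\beta\log_2(22/\beta).
$$

Equation (9) and Lemma 14 finish the proof. ∎

---

# Module II. Position among earlier results

## C Closest results and sources of the methods

**Finite-budget retention.** The deployment model, the finite equivalence, and the bound $\Delta_k\le\delta$ are due to Liu [1]. That paper leaves the target alphabet unrestricted. Theorem 2 adds arbitrary state spaces, the minimal alphabet, and an optimal converse inequality for each alphabet size. Theorem 5 treats the range in which the equivalence fails.

**Comparison of experiments.** Lemma 6 is the standard duality behind the Blackwell–Le Cam randomization criterion [2–4], and we claim no novelty for it. The classical comparison by $k$-decision problems limits the number of actions and allows every decision rule. Here the actions are fixed, the available rules are constrained, and the limit falls on the number of target labels.

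**Polytopes with few vertices.** Through (3), the margin problem becomes an approximation problem for a projected cube. The scale $\sqrt{\log(k/a)/a}$ is classical for the Euclidean ball [5–7] and for random sign polytopes [12]. Once $k/a$ exceeds a large constant, the order of $\kappa_{a,k}$ is a variant of those results and of Spencer's discrepancy bound [14]. Barvinok [8] treats general symmetric bodies. The function $I$ governs random sign polytopes in the exponential regime [11], and related containment problems arise in unbiased vector quantization [23]. Lemma 8 follows Naszódi's use of $\varepsilon$-nets [13]. Lemma 9 follows Gluskin's use of Šidák's inequality [7]. Lemma 11 adapts the Lovett–Meka walk [15], with a time normalization that retains the leading constant.

**The near-threshold range.** For $k=a-1+m$, Tikhomirov [9] proved the order $\sqrt m/a$ for the Euclidean ball. Transferring his bound directly to $Z$ loses a factor of order $\sqrt a$. The asymmetry bound of Gluskin and Litvak [10] gives $\kappa_{a,k}=O(m/a)$. Lemma 10 obtains the optimal $O(\sqrt m/a)$. The matching construction in Lemma 7 is the familiar arrangement of simplices in orthogonal subspaces, placed in a bounded basis.

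**Rigidity and sampling.** Malykhin [16] proved that random signs are far in $\ell_1$ from every subspace of proportional codimension. Lemma 12 is a dual form of this fact, with the explicit linear dependence needed here for every codimension. The deletion argument in Lemma 13 is related to the sampling lemma of Gärtner and Welzl [17]. The sign-pattern count in Theorem 5(iv) follows Alon, Frankl, and Rödl [18].
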